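# How many batches does nonparametric sequential design need when the noise level is rough and unbounded?

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Batch-sequential design; conditional heteroscedasticity; minimax rate; nonparametric regression; quantile regression; varying coefficient model.

*MSC 2020:* Primary 62L05; secondary 62G08, 62C20.

*Abstract:* A sequential design must learn where the noise is large while it collects data. We study how many batches this takes when the noise level is an unknown function on $[0,1]^d$ that is bounded below but need not be smooth or bounded above. The target has known Hölder smoothness $\beta$, and inputs may be replicated. Under three conditions on inference at a single input, we find the minimax $L_r$ risk, up to logarithmic factors, for every fixed number of batches and every bound on the distribution of the noise level. One design attains this risk without knowing the bound. We then find the number of batches that is necessary and sufficient to match, up to logarithms and for all such bounds and losses, an oracle that knows the noise level. It is $2$ for a mean with bounded kurtosis, $\lceil\log_2(2+d/\beta)\rceil$ for a quantile under a local Lipschitz condition on the quantile function, and $\lceil 1+d/(2\beta)\rceil$ for a varying coefficient with sub-Gaussian errors and bounded covariates whose law depends on the input. One batch fewer can cost a power of the sample size. For quantiles under a growth condition alone, no fixed number suffices.

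## 1. INTRODUCTION

In a controlled experiment, inputs are often submitted to an unknown model M in batches, and each batch is planned from the outputs of the earlier ones:

$$\text{Batch }1\to\text{Batch }2\to\cdots\to\text{Batch }\ell\to\text{Estimate of a function } m.$$

Every additional batch means another wait for results. The experimenter therefore needs to know what accuracy $\ell$ batches can deliver, and when further batches stop helping.

Optimal design for nonparametric regression goes back at least to Müller (1984). Sequential procedures for the mean were developed by Cheng, Hall, & Titterington (1998) and by Efromovich (2008), who attained the oracle's minimax constant under regularity conditions on the scale function. Zhao & Yao (2012) placed means, quantiles, varying coefficients and other targets in one framework. There the variance of an estimate is proportional to a noise level $W(x)$, and the optimal design density is proportional to $\sqrt{W(x)}$. They proposed to update this density batch by batch. Their analysis treats the pooled inputs as independent, takes $W$ bounded above and below, and postulates a convergence rate for the updates. Their examples, however, show that design matters most when $W$ is very uneven. Their simulations also suggest that $W$ is harder to learn for quantiles than for means.

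A simple case shows what can happen. Suppose that at some input the response is recorded only with probability $1/v$. Estimating its mean to accuracy $t$ takes about $v/t^2$ trials. Learning the order of $v$ takes about $v$ trials, and with many fewer we see nothing at all. A first batch thus measures the noise at the easy inputs and leaves a smaller set whose difficulty is unknown. A second batch can concentrate on that set and reduce it again. The speed of this process depends on the cost of learning the noise level, which the variance formula does not describe.

For Hölder classes with constant noise level, sequential design does not improve the minimax rate (Castro, Willett, & Nowak, 2005), although it helps for spatially inhomogeneous functions (Bull, 2013). Allocation among finitely many means with unknown variances was studied by Antos, Grover, & Szepesvári (2010). The closest work to ours is that of Heinrich (2024a,b) on parametric integration. He showed that a two-stage algorithm, which estimates local norms and then allocates evaluations, can beat all nonadaptive algorithms by a power of the sample size. Our two-batch result for means is a regression version of that phenomenon. Trade-offs between rounds and accuracy are known for change points (Lan, Banerjee, & Michailidis, 2009) and bandits (Perchet et al., 2016; Agarwal et al., 2017; Gao et al., 2019). From the bandit literature we borrow the ideas of elimination and of changing measure one batch at a time.

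Our aim is to determine the minimax risk, up to logarithmic factors, for every number of batches. The target has known Hölder smoothness $\beta$ on $[0,1]^d$, replicates are allowed, and $W\ge1$ is restricted only by a bound on its distribution. Under three assumptions on inference at a single input, the answer is a formula involving this bound and the cost of learning the noise level. Problems that share the same variance formula turn out to need different numbers of batches to match the oracle. Under the conditions of Section 3, the number is constant for means, logarithmic in $d/\beta$ for quantiles with a locally Lipschitz quantile function, linear in $d/\beta$ for varying coefficients, and infinite for quantiles under a growth condition. To our knowledge, these hierarchies are new.

Section 2 gives the lower bound, the design and the resulting rates. Section 3 applies them to particular models, and Section 4 compares the answers and states their limitations. All proofs are in the Appendix.

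## 2. METHODOLOGY

### 2.1. Optimal Design

Let $\mathcal P(v)$, $v\ge1$, be an increasing family of classes of laws on a Euclidean space. We regard $\mathcal P(v)$ as the laws with noise level at most $v$. Let $\theta$ be a real functional on their union. A *model* consists of a Markov kernel $x\mapsto P_x$ and a measurable function $W:[0,1]^d\to[1,\infty)$ such that $P_x\in\mathcal P(W(x))$. The target is $m(x)=\theta(P_x)$.

Fix $\beta>0$, and put $\bar\beta=\lceil\beta\rceil$ and $\nu=d/\beta$. Let $\mathcal H$ be the unit Hölder ball: all derivatives of order at most $\bar\beta-1$ are bounded by one, and those of order $\bar\beta-1$ are Hölder with exponent $\beta-\bar\beta+1$ and constant one. We write $|B|$ for Lebesgue measure and $\vee$ for a maximum.

A *profile* is a continuous nonincreasing function $V:(0,1]\to[1,\infty)$. Denote by $\mathcal M(V)$ the class of models with $m\in\mathcal H$ and

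$$|\{x:W(x)>V(u)\}|\le u,\qquad 0<u\le1. \tag{1}$$

This condition says nothing about where the noise is large. By Markov's inequality, the profile $Ku^{-1/q}$ covers every $W$ with $\int W^q\le K^q$.

An *$\ell$-batch design* chooses the size and the inputs of each batch as measurable functions of an independent random seed and the earlier batches. Given the past, the outputs in a batch are independent, with law $P_x$ at input $x$. Inputs may be repeated, and their total number never exceeds the budget $n$. Fully sequential designs correspond to $\ell=n$. A *procedure* is a design together with a jointly measurable estimate $\hat m$.

**Definition 1.** *For $1\le r\le\infty$, let*

$$R_\ell(n)=\inf\ \sup_{\mathcal M(V)}\mathbb E\|\hat m-m\|_r^2,$$

*where the infimum is over $\ell$-batch procedures. The oracle risk $R_*(n)$ is defined in the same way, with fully sequential procedures that are told $W$.*

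For $r=2$ the risk is the mean integrated squared error (MISE). The quantity $1-R_*(n)/R_\ell(n)$ is a minimax version of the relative efficiency loss of Zhao & Yao (2012).

Our assumptions concern $k$ independent replicates from one law $P$. They must hold with a fixed constant $A\ge1$ for all $t\in(0,1]$, $\Lambda\ge1$ and $k\ge1$. The rules in them may depend on $(t,\Lambda,k)$, but not on $P$ or $v$. The first is a finite-sample form of the variance formula.

**Assumption 1.** There is a functional $W_t(P)\ge1$, with $W_t(P)\le v$ on $\mathcal P(v)$, and an estimate $\hat\theta$ such that

$$\mathbb P\{|\hat\theta-\theta(P)|>t\}\le e^{-\Lambda}\quad\text{whenever}\quad k\ge A\Lambda W_t(P)/t^2.$$

Suppose we want accuracy of order $t$ outside a set of measure of order $w$. At this accuracy $m$ is described by about $t^{-\nu}$ values, so the relevant range is

$$\mathcal D=\{(t,w):0<t\le1,\ t^\nu\le w\le1\}.$$

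The boundary $w=t^\nu$ corresponds to uniform accuracy. An oracle spends about $W/t^2$ observations on each value and gives up on the noisiest fraction $w$. This suggests the sample size

$$n_*(t,w)=t^{-\nu}T_*,\qquad T_*=t^{-2}\int_0^1V(u\vee w)\,du. \tag{2}$$

Note that $T_*\ge V(1)/t^2$ and $T_*\ge wV(w)/t^2$.

### 2.2. Efficiency Loss of Designs with Few Batches

A *pilot cost* is a function $\pi_t(v)$ that is continuous and nondecreasing in $v$, nonincreasing in $t$, and satisfies $1\le\pi_t(v)\le v/t^2$. The next two assumptions say that about $\pi_t(v)$ replicates are sufficient and necessary to recognize noise level $v$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Assumption 2.** There is a *pilot rule* that either abstains or reports a number $\hat W\ge1$. For every $v\ge1$ and $P\in\mathcal P(v)$, with probability at least $1-e^{-\Lambda}$, both of the following hold:

- any reported value satisfies $W_t(P)\le\hat W\le Av$;
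- a value is reported if $k\ge A\Lambda\pi_t(v)$.

**Assumption 3.** For every $t$, $v\ge1$ and $s=\pm1$, there are a number $h_{v,s}\in[1,2]$ and laws $G_{v,s,z}\in\mathcal P(v)$, measurable in $z\in[0,t/A]$, such that $\theta(G_{v,s,z})=h_{v,s}\,sz$ and

$$H^2(G_{v,1,z},G_{v,-1,z})\le\frac{At^2}{v},\qquad H^2(G_{v,s,z},G_{v',s,z})\le\frac{A}{\pi_t(v)}\quad\text{for }v'\ge v. \tag{3}$$

Suppose that after batch $j$ the noise level is still unknown on a fraction $u_j$ of the domain. To reach this state, batch $j$ must pay the pilot cost of level $V(u_j)$ on a fraction $u_{j-1}$. The last batch must pay the estimation cost of level $V(w)$ wherever the noise is still unknown. With $u_0=1$, we therefore define

$$T_\ell=\min_{u_1,\ldots,u_{\ell-1}\in[w,1]}\ \max\Big\{\max_{1\le j<\ell}u_{j-1}\pi_t(V(u_j)),\ \frac{u_{\ell-1}V(w)}{t^2}\Big\},\qquad n_\ell(t,w)=t^{-\nu}(T_*\vee T_\ell). \tag{4}$$

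**Theorem 1.** *Under Assumption 3, there is $c>0$, depending only on $(A,\beta,d)$, with the following property. Let $V$ be a profile, $(t,w)\in\mathcal D$ and $n\le c\,\ell^{-4}n_\ell(t,w)$. Then for every $\ell$-batch procedure there is a model in $\mathcal M(V)$ under which*

$$\mathbb P\big(|\{x:|\hat m(x)-m(x)|\ge ct\}|\ge cw\big)\ge1/4. \tag{5}$$

*If $n\le c\,n_*(t,w)$, the same holds for every fully sequential procedure that is told $W$.*

**Example 1.** For one batch, $n_1(t,w)=t^{-2-\nu}V(w)$. A non-sequential design must pay for the largest relevant noise level everywhere.

**Example 2.** Let $V$ equal $v$ on $(0,u_*]$ and $1$ on $[2u_*,1]$, where $u_*\le1/2$. The choice $u_1=2u_*\vee w$ gives $n_2\le2n_*$ for every pilot cost. Thus a single large noise level does not create a need for many batches. That need arises when many widely separated levels are present.

### 2.3. Batch-Sequential Design

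The following procedure takes a budget $n$, an accuracy $t$ and a confidence parameter $\Lambda$. It does not use $V$, $W$ or $w$.

**(P1)** Put $L=\lfloor t^{-1/\beta}/(61\bar\beta)\rfloor$. If $L=0$, return $\hat m=0$. Otherwise divide $[0,1]^d$ into $L^d$ equal cubes and draw $\xi$ uniformly from $[0,1)^d$. The *sites* are the $M=(\bar\beta L)^d$ points $x_i=(i+\xi)/(\bar\beta L)$, $i\in\{0,\ldots,\bar\beta L-1\}^d$. All sites start as *active*.

**(P2)** In each batch $j=1,\ldots,\ell-1$:

- **(S1)** If $M_{j-1}>0$ sites are active, take $\lfloor n/(2\ell M_{j-1})\rfloor$ replicates at each of them.
- **(S2)** Apply the pilot rule to the new replicates at each active site. With no replicates it abstains.
- **(S3)** If it reports a value $\hat W_i$, store that value and *retire* the site.

**(P3)** In batch $\ell$, sample the active sites as in (S1). Also assign $\lceil A\Lambda\hat W_i/t^2\rceil$ replicates to each retired site, in increasing order of $\hat W_i$, stopping before the total assigned to retired sites exceeds $n/2$.

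**(P4)** At each site compute $\hat\theta$ from batch $\ell$, using zero if there are no data. On each cube let $\hat m$ be the polynomial of degree less than $\bar\beta$ in each variable that interpolates the $\bar\beta^d$ estimates.

At most $n$ observations are used. Setting a sample size from a pilot estimate goes back to Stein (1945). Randomly shifted interpolation grids are used in Heinrich (2024b).

**Theorem 2.** *Under Assumptions 1–2, there is $C_0\ge1$, depending only on $(A,\beta,d)$, with the following property. Let $V$ be a profile, $(t,w)\in\mathcal D$, $\Lambda\ge\log(e\ell/w)$ and $n\ge C_0\ell^2\Lambda\,n_\ell(t,w)$. Under every model in $\mathcal M(V)$, with probability at least $9/10$, the set*

$$\{x:|\hat m(x)-m(x)|>C_0t\}$$

*has measure at most $C_0w$, and is empty if $w=t^\nu$.*

*For $\ell=1$ only Assumption 1 is needed. Under Assumption 1, an oracle achieves the same conclusion in one batch with $n_*$ in place of $n_1$.*

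Theorems 1–2 determine the required sample size up to a factor of order $\ell^6\log(e\ell/w)$. Both account fully for the dependence between batches.

To control the $L_r$ risk we combine several accuracies. Put $t_j=2^jn^{-1/(2+\nu)}$, and let $J$ be the largest $j\ge0$ with $t_j\le1$. For each $j=1,\ldots,J$, run $64j$ independent copies of (P1)–(P4) with

$$\text{accuracy }t_j,\qquad\text{budget }n/(128j^3),\qquad\Lambda_j=\log(e\ell)+\min(rj,\log n).$$

All copies run in parallel, so together they use $\ell$ batches and at most $n$ observations. Let $\hat m^{(j)}$ be the pointwise median of the copies at accuracy $t_j$. Start from $\tilde m_{J+1}=0$. For $j=J,\ldots,1$, let $\tilde m_j(x)$ be the point nearest to $\hat m^{(j)}(x)$ in the interval

$$[\tilde m_{j+1}(x)-C_0t_{j+1},\ \tilde m_{j+1}(x)+C_0t_{j+1}].$$

The final estimate is $\hat m_n=\tilde m_1$. Neither this estimate nor its design depends on $V$. Define

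$$\psi_\ell(n)=\sup\{t\,w^{1/r}:(t,w)\in\mathcal D,\ n_\ell(t,w)\ge n\},$$

and define $\psi_*(n)$ likewise from $n_*$.

**Theorem 3.** *Fix $\ell\ge1$ and $r\in[1,\infty]$. There are $c,C>0$, depending only on $(A,\beta,d,\ell,r)$, such that for every profile $V$ and $n\ge3$,*

$$c\,\psi_\ell(n)^2\le R_\ell(n)\le\sup_{\mathcal M(V)}\mathbb E\|\hat m_n-m\|_r^2\le(\log n)^C\psi_\ell(n)^2. \tag{6}$$

*The lower bound requires Assumption 3, and the upper bound requires the assumptions of Theorem 2. Under Assumptions 1 and 3, also $c\,\psi_*(n)^2\le R_*(n)\le(\log n)^C\psi_*(n)^2$.*

The constants do not depend on $V$, so the profile may change with $n$.

### 2.4. Rates and the Number of Batches

**Definition 2.** *A problem has pilot exponents $(a,b)\in[0,1]\times[0,2]$ if Assumption 1 holds, Assumption 3 holds with $\pi_t(v)=v^at^{-b}$, and Assumption 2 holds with the pilot cost $\bar\pi_t(v)=v^at^{-b}\log(e\,v^{1-a}t^{b-2})$.*

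For $q>0$, put $\lambda_1(q)=1$ and

$$\lambda_\ell(q)=\frac{a^{\ell-1}}{a^{\ell-1}+a^{\ell-2}q+\cdots+q^{\ell-1}},\qquad\ell\ge2.$$

**Theorem 4.** *Consider a problem with pilot exponents $(a,b)$. Fix $\ell$, $r$ and the profile $V(u)=Ku^{-1/q}$, where $K\ge1$ and $q>0$. Let*

$$D_\ell=\max\Big\{2\beta+\frac dq,\ \ d+b\beta+\lambda_\ell(q)\Big[(2-b)\beta+\frac dq\Big]\Big\},\qquad\gamma_\ell=\min\Big\{\frac{\beta}{2\beta+d},\ \frac{\beta+d/r}{D_\ell}\Big\}.$$

*Then, with constants independent of $n\ge3$,*

$$c\,n^{-2\gamma_\ell}\le R_\ell(n)\le\sup_{\mathcal M(V)}\mathbb E\|\hat m_n-m\|_r^2\le(\log n)^Cn^{-2\gamma_\ell}.$$

*If $r<\infty$ and the first term in $\gamma_\ell$ is strictly smaller than the second, $(\log n)^C$ can be replaced by a constant. The same bounds hold for $R_*(n)$ with $2\beta+d/q$ in place of $D_\ell$.*

Our main conclusion concerns all profiles at once.

**Theorem 5.** *Consider a problem with pilot exponents $(a,b)$, and let*

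$$\ell^*=\min\{\ell\ge1:\lambda_\ell(1)\,(2-b+d/\beta)\le2-b\},\qquad\min\emptyset=\infty.$$

*(i) Let $\ell\ge\ell^*$ and $r\in[1,\infty]$. There is $C$, depending only on $(A,\beta,d,\ell,r)$, such that for every profile $V$ and $n\ge3$,*

$$\sup_{\mathcal M(V)}\mathbb E\|\hat m_n-m\|_r^2\le(\log n)^CR_*(n).$$

*(ii) Let $\ell<\ell^*$, $V(u)=1/u$ and $r=\infty$. Then $R_\ell(n)\ge c\,n^{c}R_*(n)$ for some $c>0$ and all $n\ge3$. In particular, the relative efficiency loss of the best $\ell$-batch procedure tends to 100%.*

## 3. APPLICATIONS IN NONPARAMETRIC INFERENCE

### 3.1. Inference for the Conditional Mean

Let $\theta(P)$ be the mean of $P$ and $\sigma^2$ its variance.

**Proposition 1.** *Fix a known $\kappa_4\ge3$. Let $\mathcal P(v)$ consist of the laws with $\sigma^2\le v$ and fourth central moment at most $\kappa_4\sigma^4$. This problem has pilot exponents $(0,0)$, and $\ell^*=2$.*

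Some condition beyond finite variance is needed.

**Proposition 2.** *Let $\mathcal P(v)$ consist of all laws with $\sigma^2\le v$. Then Assumption 1 holds. Moreover, the conclusion (5) holds for every fully sequential procedure that is not told $W$, whenever $(t,w)\in\mathcal D$ and $n\le c\,n_1(t,w)$. Consequently $R_\ell(n)\ge(\log n)^{-C}R_1(n)$ for $n\ge3$, with $C$ independent of $\ell$ and $V$.*

In this larger class the oracle can still gain a power of $n$ over one batch, but no data-driven design can.

### 3.2. Inference for Conditional Quantiles

Fix $\tau\in(0,1)$ and a known $\eta$ with $0<\eta<\min(\tau,1-\tau)$. Let $Q$ be the left-continuous quantile function of $P$, and $\theta(P)=Q(\tau)$. We consider two definitions of $\mathcal P(v)$. The *Lipschitz condition* is

$$|Q(p)-Q(p')|\le\sqrt v\,|p-p'|\quad\text{for }p,p'\in[\tau-\eta,\tau+\eta]. \tag{7}$$

It holds if $P$ has a density that is at least $v^{-1/2}$ between $Q(\tau-\eta)$ and $Q(\tau+\eta)$. Thus $v$ plays the role of the inverse squared density in the usual asymptotic variance. The weaker *growth condition* is

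$$|Q(p)-Q(\tau)|\le\sqrt v\,|p-\tau|\quad\text{for }p\in[\tau-\eta,\tau+\eta]. \tag{8}$$

Conditions of this kind, with a constant that varies with $x$, are used by Steinwart & Christmann (2011).

**Proposition 3.** *Under (7) the problem has pilot exponents $(1/2,1)$, and $\ell^*=\lceil\log_2(2+d/\beta)\rceil$. Under (8) it has pilot exponents $(1,2)$, and $\ell^*=\infty$.*

Under (7), sample spacings bound the noise level long before the quantile itself is located. Under (8), the support may have a gap close to the quantile, and finding out how close is as hard as estimating the quantile.

### 3.3. Inference for Varying Coefficients

At input $x$ we observe $(\mathbf Z,Y)$, where

$$Y=\mathbf Z^T\boldsymbol\alpha(x)+\varepsilon,\qquad\mathbf Z\in[-1,1]^p,\qquad\mathbb E(e^{y\varepsilon}\mid\mathbf Z)\le e^{y^2/2}\ \text{ for all }y\in\mathbb R.$$

The dimension $p$ is fixed and the target is $m=\alpha_1$. Zhao & Yao (2012) take $\mathbf Z$ independent of the input. Here, as in Fan & Zhang (2008), its law may depend on $x$, and this dependence determines the noise level. Let $\mathcal P(v)$ consist of the laws of the above form with $\lambda_{\min}(\mathbb E\,\mathbf Z\mathbf Z^T)\ge1/v$.

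**Proposition 4.** *This problem has pilot exponents $(1,0)$, and $\ell^*=\lceil1+d/(2\beta)\rceil$.*

For $p=1$ and binary $Z$, this is the missing-response example of Section 1, and power profiles describe weak overlap. For $\ell=1$ and $r=\infty$, Theorem 4 gives the exponent $\beta/(2\beta+d+d/q)$. It agrees with the exponent obtained by Dorn (2025) for uncontrolled sampling.

## 4. DISCUSSION OF SAMPLE SIZE AND NUMBER OF BATCHES

Table 1 compares the four problems. With $V(u)=1/u$ and $r=\infty$, all have exponent $\beta/(2\beta+2d)$ for one batch and $\beta/(2\beta+d)$ for the oracle. They differ in how quickly additional batches close this gap.

TABLE 1: The number of batches $\ell^*$, and the exponent $\gamma_\ell$ for $V(u)=1/u$ and $r=\infty$.

| Problem | Pilot cost | $\ell^*$ | $\gamma_\ell$ for $\ell<\ell^*$ |
|---|---|---|---|
| Mean, bounded kurtosis | $1$ | $2$ | $\beta/(2\beta+2d)$ |
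| Quantile, condition (7) | $\sqrt v/t$ | $\lceil\log_2(2+d/\beta)\rceil$ | $(1-2^{-\ell})\beta/(\beta+d)$ |
| Varying coefficient | $v$ | $\lceil1+d/(2\beta)\rceil$ | $\ell\beta/\{2\beta+(\ell+1)d\}$ |
| Quantile, condition (8) | $v/t^2$ | $\infty$ | $\beta/(2\beta+d+d/\ell)$ |

In the last row, $w=t^\nu$ gives $T_\ell=t^{-2-\nu/\ell}$ and $T_*=t^{-2}\log(e/w)$; see Lemma 3 below. Theorems 1–2 are explicit in $\ell$. They show that the order of $\log(1/t)/\log\log(1/t)$ batches is necessary and sufficient to reach uniform accuracy of order $t$ with the oracle's sample size times a power of $\log(1/t)$.

The gain also appears for the criterion and smoothness considered by Zhao & Yao (2012). Take $d=1$, $\beta=2$, $r=2$ and $V(u)=Ku^{-2}$, which covers every $W$ with $\int\sqrt W\le\sqrt K$. Up to logarithms, the minimax MISE with one batch is $n^{-5/7}$ in all four problems. In the first three, two batches give the exact order $n^{-4/5}$. In the fourth, two batches give $n^{-15/19}$ up to logarithms, and three give the exact order $n^{-4/5}$.

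These results have limits. They compare worst cases over $\mathcal M(V)$, and the least favourable noise functions depend on $n$. A fixed smooth $W$ may need fewer batches. The design uses replicates and knowledge of $\beta$. We have not determined leading constants, or the exact logarithmic factors outside the regime identified in Theorem 4.

## BIBLIOGRAPHY

Agarwal, A., Agarwal, S., Assadi, S., & Khanna, S. (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proceedings of Machine Learning Research*, 65.

Antos, A., Grover, V., & Szepesvári, C. (2010). Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411, 2712–2728.

Bull, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Annals of Statistics*, 41, 41–62.

Castro, R., Willett, R., & Nowak, R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems*, 18.

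Cheng, M. Y., Hall, P., & Titterington, D. M. (1998). Optimal design for curve estimation by local linear smoothing. *Bernoulli*, 4, 3–14.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scandinavian Journal of Statistics*, 35, 266–285.

Fan, J. & Zhang, W. (2008). Statistical methods with varying coefficient models. *Statistics and Its Interface*, 1, 179–195.

Gao, Z., Han, Y., Ren, Z., & Zhou, Z. (2019). Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems*, 32.

Heinrich, S. (2024a). Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. *Journal of Complexity*, 81; arXiv:2306.13471.

Heinrich, S. (2024b). Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. *Journal of Complexity*, 82; arXiv:2306.13499.

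Lan, Y., Banerjee, M., & Michailidis, G. (2009). Change-point estimation under adaptive sampling. *Annals of Statistics*, 37, 1752–1791.

Lugosi, G. & Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 1145–1190.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Müller, H. G. (1984). Optimal designs for nonparametric kernel regression. *Statistics & Probability Letters*, 2, 285–290.

Perchet, V., Rigollet, P., Chassang, S., & Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44, 660–681.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16, 243–258.

Steinwart, I. & Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17, 211–225.

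Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Zhao, Z. & Yao, W. (2012). Sequential design for nonparametric inference. *The Canadian Journal of Statistics*, 40, 362–377.

## APPENDIX

**Lemma 1.** *Let two kernels agree outside a set $B$ and satisfy $H^2(P_x,P'_x)\le\epsilon$ on $B$. For a given design, let $S_j$ be the number of inputs in $B$ during the first $j$ batches. If the event $E$ is determined by the seed and these batches, then for every $k\ge0$,*

$$|\mathbb P(E,\ S_j\le k)-\mathbb P'(E,\ S_j\le k)|\le\sqrt{k\epsilon}.$$

*Proof.* We may assume $\epsilon\le2$. Reveal the outputs one at a time. Stop at the end of batch $j$, or just before the number of outputs revealed in $B$ would exceed $k$. The stopped record determines $E\cap\{S_j\le k\}$.

The conditional Hellinger affinity of an output is one outside $B$ and at least $1-\epsilon/2$ in $B$. By backward induction, the two laws of the stopped record have affinity at least $(1-\epsilon/2)^{\lfloor k\rfloor}\ge1-k\epsilon/2$. Their squared Hellinger distance is therefore at most $k\epsilon$. Total variation distance is at most Hellinger distance, which gives the claim. ■

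*Proof of Theorem 1.*

*Step 1: reduction to guessing signs.* Divide the domain into $N=\lceil2t^{-1/\beta}\rceil^d$ equal cubes. Then $N\ge2t^{-\nu}$ and $Nw\ge2$. Fix a smooth $\varphi$ supported in $(0,1)^d$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]^d$. On each cube let $z(x)$ be $c_0t$ times the rescaled copy of $\varphi$. The *core* of the cube is the corresponding copy of $[1/4,3/4]^d$.

Give each cube a level $v$ and a sign $s$, and set $W(x)=v$ and $P_x=G_{v,s,z(x)}$ on it. The cubes have side at least $t^{1/\beta}/3$. Hence, for a small $c_0\le1/A$ depending only on $(A,\beta,d)$, all the resulting functions $m$ lie in $\mathcal H$. We always take the signs independent, uniform and independent of the levels.

Guess $\hat s_i=1$ if $\hat m\ge0$ on at least half of the core of cube $i$, and $\hat s_i=-1$ otherwise. A wrong guess implies $|\hat m-m|\ge c_0t$ on a subset of that cube of measure at least $2^{-d-1}/N$.

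It suffices to find a collection of cubes, of nonrandom size at least $Nw/4$, in which the expected fraction of wrong guesses is at least $3/8$. That fraction is then at least $1/6$ with probability at least $1/4$. This gives (5) on average over the prior, and hence for some model.

We use the following criterion. Let a cube $I$ be chosen independently of the signs, and let it receive $S$ inputs in total. Suppose that flipping its sign changes each output law by at most $\epsilon$ in $H^2$. Then

$$\mathbb P(S>k)\le\tfrac18\ \text{ and }\ k\epsilon\le\tfrac1{64}\quad\Longrightarrow\quad\mathbb P(\hat s_I\ne s_I)\ge\tfrac38. \tag{9}$$

Indeed, apply Lemma 1 conditionally on $I$, the levels and the other signs, and average. This gives $\mathbb P(\hat s_I=s_I,S\le k)\le\mathbb P(\hat s_I\ne s_I)+1/8$. Therefore $7/8\le2\mathbb P(\hat s_I\ne s_I)+1/8$.

*Step 2: the oracle.* Give cube $i=1,\ldots,N$ the fixed level $v^{(i)}=V((i/N)\vee w)$. Condition (1) holds because $v^{(i)}>V(u)$ implies $i<Nu$. Since $v^{(1)}=V(w)$, monotonicity gives $\sum_iv^{(i)}\ge Nt^2T_*/2$.

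Put $k^{(i)}=v^{(i)}/(64At^2)$. Call cube $i$ *undersampled* if its expected number of inputs is at most $k^{(i)}/8$. The levels of the other cubes sum to at most $512At^2n$. If $n\le NT_*/(2048A)$, the levels of the undersampled cubes thus sum to at least $Nt^2T_*/4\ge NwV(w)/4$. No level exceeds $V(w)$, so there are at least $Nw/4$ such cubes. By (3) and Markov's inequality, (9) applies to each of them.

This proves the oracle statement. It also proves the first statement when $T_\ell\le T_*$.

*Step 3: choice of levels.* Now let $T_\ell>T_*$, and put $T=T_*\vee(T_\ell/2)$. Then $T<T_\ell$ and $NT\ge n_\ell(t,w)$. Starting from $u_0=1$, define $u_j$, for $1\le j<\ell$, as the smallest $u\in[w,1]$ with $u_{j-1}\pi_t(V(u))\le T$. It exists because $\pi_t(V(1))\le V(1)/t^2\le T$.

Suppose some $u_j$ equalled $w$. Setting all later ones to $w$ and using $wV(w)/t^2\le T$ would make every term in (4) at most $T$, contradicting $T<T_\ell$. So $u_j>w$, and continuity gives equality in its defining inequality. The last term in (4) must then exceed $T$. With $u_\ell=w$ and $v_j=V(u_j)$, we have

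$$u_{j-1}\pi_t(v_j)=T\quad(1\le j<\ell),\qquad u_{\ell-1}v_\ell/t^2>T. \tag{10}$$

*Step 4: the prior.* Assign types $0,\ldots,\ell$ to the cubes uniformly at random, subject to the following counts. There are $N_\ell=\lfloor Nw/2\rfloor\ge Nw/4$ cubes of type $\ell$, and $N_j=\lfloor Nu_j/(2\ell)\rfloor$ cubes of type $j$ for $1\le j<\ell$. The rest have type $0$. Type $j$ has level $v_j$.

The inequality $v_j>V(u)$ requires $j\ge1$ and $u_j<u$. These types occupy measure at most $u/2+(\ell-1)u/(2\ell)\le u$. Thus (1) always holds.

*Step 5: one batch at a time.* Choose $I$ uniformly among the cubes of type $\ell$. Let $S_j$ count its inputs in the first $j$ batches, and put $k_j=32\ell^2n/(Nu_{j-1})$. Assume $n\le NT/(8192A\ell^4)$. By (10),

$$\frac{Ak_j}{\pi_t(v_j)}\le\frac1{(16\ell)^2}\quad(1\le j<\ell),\qquad\frac{At^2k_\ell}{v_\ell}\le\frac1{(16\ell)^2}. \tag{11}$$

The cube $I$ is uniform and independent of the inputs of the first batch. So $\mathbb ES_1\le n/N$ and $\mathbb P(S_1>k_1)\le1/(16\ell)$.

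For $1\le j<\ell$, let $\mathbb P_j$ be the auxiliary law obtained by changing the type of $I$ to $j$ before running the experiment. Under $\mathbb P_j$, given the new types, the signs, the seed and the data, $I$ is uniform among $N_j+1\ge Nu_j/(2\ell)$ cubes. Hence $\mathbb E_jS_{j+1}\le2\ell n/(Nu_j)$, and

$$\mathbb P_j(S_{j+1}>k_{j+1})\le1/(16\ell).$$

The count $S_{j+1}$ is determined by the seed and the first $j$ batches. Apply Lemma 1 conditionally on $I$, the other types and the signs. By (3) and (11),

$$\mathbb P(S_j\le k_j,\ S_{j+1}>k_{j+1})\le\mathbb P_j(S_{j+1}>k_{j+1})+\frac1{16\ell}\le\frac1{8\ell}.$$

Summing over the first batch at which a bound $S_j\le k_j$ fails gives $\mathbb P(S_\ell>k_\ell)\le1/8$. By (9) and (11), the sign of $I$ is guessed wrongly with probability at least $3/8$. The cubes of type $\ell$ are therefore the collection required in Step 1. ■

*Proof of Theorem 2.* If $L=0$, then $\|m\|_\infty\le1\le(61\bar\beta)^\beta t$ and there is nothing to prove. Otherwise $M\le t^{-\nu}/61$ and $L^{-\beta}\le(122\bar\beta)^\beta t$. Let $u_1,\ldots,u_{\ell-1}$ attain the minimum in (4). Put $u_\ell=w$ and $W_i=W(x_i)$.

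Call site $i$ *faulty* in either of two cases. The first is that the event in Assumption 2, with $v=W_i$, fails in one of its pilot batches. The second is that its final estimate errs by more than $t$ although it is based on at least $A\Lambda W_t(P_{x_i})/t^2$ replicates. Each rule is applied to fresh replicates whose number is determined by the past. So, given $\xi$, each site is faulty with probability at most $\ell e^{-\Lambda}\le w$.

Let $F_j$ count the sites that are faulty or have $W_i>V(u_j)$, and let $\Sigma=\sum_i\min\{W_i,V(w)\}$. The random shift gives $\mathbb E\sum_ig(x_i)=M\int g$ for every measurable $g\ge0$. By (1), the decreasing rearrangement of $W$ is at most $V$. Hence $\mathbb EF_j\le2Mu_j$ and $\mathbb E\Sigma\le Mt^2T_*$. By Markov's inequality, with probability at least $9/10$,

$$F_j\le60\ell Mu_j\quad(1\le j<\ell),\qquad F_\ell\le60Mw,\qquad\Sigma\le30Mt^2T_*. \tag{12}$$

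We work on this event and take $C_0\ge6A^2$.

We claim that $M_j\le60\ell Mu_j$ for $0\le j<\ell$. This is clear for $j=0$. If it holds for $j-1$, each active site receives in batch $j$ at least

$$\Big\lfloor\frac{n}{120\ell^2Mu_{j-1}}\Big\rfloor\ge\frac{A\Lambda T_\ell}{u_{j-1}} \tag{13}$$

replicates. For $j<\ell$ this is at least $A\Lambda\pi_t(V(u_j))$. Every nonfaulty active site with $W_i\le V(u_j)$ then retires. Thus $M_j\le F_j$, which proves the claim. For $j=\ell$, (13) gives every remaining active site at least $A\Lambda V(w)/t^2$ replicates.

Next consider the retired sites with $\hat W_i\le AV(w)$. They come first in (P3), and the nonfaulty ones satisfy $\hat W_i\le A\min\{W_i,V(w)\}$. By (12), their total demand is at most

$$2A^2\Lambda t^{-2}\{\Sigma+F_\ell V(w)\}\le180A^2\Lambda MT_*\le n/2.$$

All of them are therefore served. They include every nonfaulty retired site with $W_i\le V(w)$, and such a site has $\hat W_i\ge W_t(P_{x_i})$.

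It follows that every nonfaulty site with $W_i\le V(w)$, active or retired, is estimated to within $t$. At most $60Mw$ cubes contain any other site. Their total measure is at most $60\bar\beta^dw$. If $w=t^\nu$, then $60Mw<1$ and there are no such cubes.

On each remaining cube, a Taylor polynomial of degree less than $\bar\beta$ approximates $m$ to within $CL^{-\beta}$. Interpolation reproduces this polynomial. Its operator norm for the maximum norm is bounded in terms of $(\beta,d)$, uniformly in $\xi$, because the nodes are equally spaced. Hence $|\hat m-m|\le C_0t$ on the cube for a large enough $C_0$.

For $\ell=1$ no pilot rule is used. The oracle retires all sites at the outset with $\hat W_i=W_i$, and the same argument involves only $T_*$. ■

**Lemma 2.** *Assume the conditions of Theorem 2 on the problem, and let $j_0\ge0$. Suppose that for each $j_0<j\le J$ there is $\omega_j\in[e^{-rj},1]$ such that $w_j=\omega_j\vee t_j^\nu$ satisfies*

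$$128C_0\ell^2j^3\Lambda_j\,n_\ell(t_j,w_j)\le n. \tag{14}$$

*Then, uniformly over $\mathcal M(V)$,*

$$(\mathbb E\|\hat m_n-m\|_r^2)^{1/2}\le C\Big(t_{j_0}+\sum_{j_0<j\le J}t_j\omega_j^{1/r}\Big).$$

*For $r=\infty$ we take $\omega_j=0$ and omit the sum.*

*Proof.* Let $B_j=\{|\hat m^{(j)}-m|>C_0t_j\}$. Initially $|\tilde m_{J+1}-m|\le1\le C_0t_{J+1}$. If $|\tilde m_{j+1}(x)-m(x)|\le C_0t_{j+1}$, the projection interval contains $m(x)$. If also $x\notin B_j$, it follows that $|\tilde m_j(x)-m(x)|\le C_0t_j$. If $j$ is the largest index with $x\in B_j$, the steps from $\tilde m_{j+1}$ to $\tilde m_1$ move the estimate by at most $2C_0t_{j+1}$ in total. Therefore

$$|\hat m_n-m|\le6C_0\Big(t_0+\sum_{j=1}^Jt_j\mathbf 1_{B_j}\Big). \tag{15}$$

Let $j>j_0$. We have $w_j\ge e^{-rj}\vee n^{-1}$, so Theorem 2 applies to each of the $64j$ copies. By Hoeffding's inequality, more than a quarter of them fail with probability at most $\exp\{-128j(0.15)^2\}\le16^{-j}$. Otherwise each point of $B_j$ lies in the exceptional sets of at least $16j$ successful copies. Then $|B_j|\le4C_0w_j$, and $B_j$ is empty if $w_j=t_j^\nu$. Hence

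$$(\mathbb E\|\mathbf 1_{B_j}\|_r^2)^{1/2}\le4C_0\omega_j^{1/r}+4^{-j},$$

with the first term absent when $r=\infty$. Apply Minkowski's inequality to (15), bounding the indicators with $j\le j_0$ by one. ■

*Proof of Theorem 3.* Replacing $t$ by $tK^{-1/\nu}$, with $K\ge1$, keeps $(t,w)$ in $\mathcal D$ and multiplies $n_\ell$ by at least $K$. Thus

$$\psi_\ell(n/K)\le K^{1/\nu}\psi_\ell(n). \tag{16}$$

Theorem 1 gives $R_\ell(n)\ge c\,\psi_\ell(Cn)^2$, and (16) yields the lower bound.

For the upper bound, choose $K_n=C(\log n)^4\ge1$ so that $K_n\ge128C_0\ell^2j^3\Lambda_j$ for all $j\le J$. Put $\psi=\psi_\ell(n/K_n)$. Since $n_\ell(t_0,1)\ge n$, we have $\psi\ge t_0$. Let $j_0$ be the largest integer with $t_{j_0}\le2\psi$. For $j_0<j\le J$, take $\omega_j=(2\psi/t_j)^r\in[e^{-rj},1]$. Then $t_jw_j^{1/r}>\psi$, so $n_\ell(t_j,w_j)<n/K_n$ and (14) holds. Lemma 2 bounds the root risk by $C\psi\log n$. Now apply (16).

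The argument for the oracle is identical, with $n_*$ in place of $n_\ell$. ■

**Lemma 3.** *Let $V(u)=u^{-1/q}$, $\pi_t(v)=v^at^{-b}$ and $\lambda=\lambda_\ell(q)$. Put $k_0=(w^{-1/q}t^{-2})^\lambda\,t^{-b(1-\lambda)}$. Then*

$$k_0\le T_\ell\le k_0\vee(w^{1-1/q}t^{-2}).$$

*Proof.* For $\ell=1$, $T_1=k_0$. For $\ell\ge2$ and $a=0$, the first term in (4) equals $k_0=t^{-b}$, and taking all $u_j=w$ gives the upper bound.

Otherwise put $\rho=q/a$. The terms in (4) are $u_{j-1}u_j^{-1/\rho}t^{-b}$ for $j<\ell$, and $u_{\ell-1}w^{-1/q}t^{-2}$ for $j=\ell$. Give the $j$th term weight $\lambda\rho^{\ell-j}$. These weights sum to one, and every $u_j$ cancels from the weighted geometric mean, which equals $k_0$. Hence $T_\ell\ge k_0$.

Conversely, $y=k_0t^b\ge1$. Take $u_j=w\vee y^{-(\rho+\cdots+\rho^j)}$. If $u_{j-1}=y^{-(\rho+\cdots+\rho^{j-1})}$, substitution shows that the $j$th term is at most $k_0$. If instead $u_{j-1}=w$, the term is at most $wV(w)/t^2$. ■

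*Proof of Theorems 4–5.* Define $n_\ell$ and $\psi_\ell$ from $\pi_t(v)=v^at^{-b}$, and $\bar n_\ell$ and $\bar\psi_\ell$ from $\bar\pi$. For $v\le V(w)$ we have $v/t^2\le T_*/w\le n_\ell$. Hence $\bar n_\ell\le n_\ell\log(en_\ell)$, and $\bar\psi_\ell(n)\le\psi_\ell(n/\log(en))$. By (16), both bounds in (6) hold with $\psi_\ell$.

*Rates in Theorem 4.* Multiplying a profile by $K\ge1$ multiplies $n_\ell$ by a factor between $1$ and $K$. By (2) and Lemma 3,

$$n^\circ\le n_\ell(t,w)\le K\log(e/w)\,n^\circ,\qquad n^\circ=t^{-\nu}\max\{t^{-2},\ t^{-2}w^{1-1/q},\ k_0\}. \tag{17}$$

At $w=1$, $n^\circ=t^{-2-\nu}$. At $w=t^\nu$, $n^\circ=t^{-\{(2+\nu)\vee(D_\ell/\beta)\}}$. The points $(t_0,1)$ and $(t,t^\nu)$ with $t=n^{-\beta/D_\ell}$ therefore give $\psi_\ell(n)\ge n^{-\gamma_\ell}$.

The function $\log n^\circ$ is convex in $\log w$. Checking the two endpoints shows that, throughout $\mathcal D$,

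$$n^\circ\le t^{-2-\nu}w^{-\kappa}\le(t\,w^{1/r})^{-1/\gamma_\ell},\qquad\kappa=0\vee\frac{D_\ell-2\beta-d}{d}. \tag{18}$$

Points with $t<t_0$ contribute at most $t_0\le n^{-\gamma_\ell}$ to $\psi_\ell(n)$. At all other points $w\ge1/n$. Thus (17)–(18) give $\psi_\ell(n)\le\{K\log(en)/n\}^{\gamma_\ell}$, and the rates follow from (6).

*Removal of the logarithm.* The additional hypothesis implies $r\kappa<2+\nu$. For $0<\zeta\le1$ and $y\ge1$ we have $\log(ey)\le y^\zeta/\zeta$. Hence $\bar\pi_t(v)\le\zeta^{-1}v^{a'}t^{-b'}$, where $(a',b')=(1-\zeta)(a,b)+\zeta(1,2)$. By continuity, the corresponding $\kappa'$ satisfies $r\kappa'<2+\nu$ for small $\zeta$.

Choose $r'\in(r,r/\log2]$ with $r'\kappa'<2+\nu$, and take $\omega_j=2^{-r'j}$. By (17)–(18) applied to $(a',b')$,

$$\bar n_\ell(t_j,w_j)\le C\,j\,n\,2^{-(2+\nu-r'\kappa')j}.$$

Since $\Lambda_j\le Cj$, condition (14) holds with $\bar n_\ell$ for all $j$ above a constant $j_0$. Also $\sum_jt_j\omega_j^{1/r}=t_0\sum_j2^{j(1-r'/r)}\le Ct_0$. Lemma 2 now bounds the risk by $Ct_0^2$. For the oracle, delete $k_0$ from (17) and argue in the same way. This proves Theorem 4.

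*Theorem 5.* Let $\ell\ge\ell^*$, let $V$ be any profile, and let $(t,w)\in\mathcal D$. Put $K=t^2T_*\ge1$. By monotonicity, $uV(u)\le K$ for $u\in[w,1]$. So $T_\ell$ is at most $K$ times its value for the profile $1/u$. With $\lambda=\lambda_\ell(1)$, Lemma 3 gives

$$T_\ell\le T_*\max\{1,\ w^{-\lambda}t^{(2-b)(1-\lambda)}\}\le T_*\max\{1,\ t^{\,2-b-\lambda(2-b+\nu)}\}=T_*.$$

The last step holds because $\lambda_\ell(1)$ is nonincreasing in $\ell$. Thus $n_\ell=n_*$ on $\mathcal D$, and part (i) follows from Theorem 3.

If $\ell<\ell^*$ and $q=1$, then $D_\ell>2\beta+d$. For $r=\infty$, $\gamma_\ell$ is then strictly smaller than the oracle exponent. Part (ii) follows from Theorem 4. ■

In the remaining proofs $A$ is a sufficiently large constant. The values of $\ell^*$ follow from Theorem 5, since for $\ell\ge2$ we have $\lambda_\ell(1)=0$, $1/(2^\ell-1)$ and $1/\ell$ when $a=0$, $1/2$ and $1$, respectively.

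*Proof of Proposition 1.* For $k\ge C\Lambda$, the median of $\lceil8\Lambda\rceil$ block means is within $C\sigma\sqrt{\Lambda/k}$ of the mean with probability at least $1-e^{-\Lambda}$ (Lugosi & Mendelson, 2019). This gives Assumption 1 with $W_t=1\vee\sigma^2$.

For two replicates, $(Y-Y')^2/2$ has mean $\sigma^2$ and second moment at most $\kappa_4\sigma^4$. Apply the same estimate to these variables, formed from disjoint pairs. If $k\ge C\kappa_4\Lambda$, it gives $\hat\sigma^2\in[\sigma^2/2,3\sigma^2/2]$ with probability at least $1-e^{-\Lambda}$. Report $1\vee2\hat\sigma^2$ for such $k$, and abstain for smaller $k$. This verifies Assumption 2 with pilot cost one, and hence with any larger cost.

For Assumption 3 take $G_{v,s,z}=N(sz,v)$. The first distance in (3) is $2\{1-e^{-z^2/(2v)}\}\le t^2/v$, and the second is at most $2$. ■

*Proof of Proposition 2.* The verification of Assumption 1 above did not use kurtosis. For the lower bound use the cubes, signs and function $z$ from the proof of Theorem 1. Put $\delta=t^2/V(w)$ and mark $\lfloor Nw/2\rfloor$ cubes uniformly at random. On unmarked cubes let $Y=0$ and $W=1$. On marked cubes let $W=V(w)$, and let $Y$ equal $sz(x)/\delta$ with probability $\delta$ and zero otherwise. The variance is at most $t^2/\delta$, so all these models belong to $\mathcal M(V)$. Flipping the sign of a cube, or removing its mark, changes each output law by at most $2\delta$ in $H^2$.

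Let $I$ be a uniformly chosen marked cube, $S$ its total number of inputs, and $k=1/(512\delta)$. If the mark of $I$ is removed, $I$ is uniform among at least $N/2$ unmarked cubes, even given the data. In that experiment $S>k$ has probability at most $2n/(Nk)$, which is at most $1/16$ when $n\le c\,n_1(t,w)$. By Lemma 1, $\mathbb P(S>k)\le1/8$ in the original experiment, for any number of batches.

Criterion (9) now gives (5). By (16), $R_\ell(n)\ge c\,\psi_1(n)^2$ uniformly in $\ell$. Compare this with the upper bound in (6) for one batch. ■

*Proof of Proposition 3.* For $g\ge1$ put $\Delta_g=\eta t/(16\sqrt g)$, and define

$$W_t(P)=\inf\{g\ge1:Q(\tau+\Delta_g)-Q(\tau-\Delta_g)\le t\}.$$

Under either condition, $W_t(P)\le v$. Represent the replicates as $Q(U_i)$ with $U_i$ uniform. Let $\hat F$ and $\hat U$ be the empirical distribution and quantile functions of the $U_i$. The observed sample quantile function is $\hat Q=Q\circ\hat U$. By Massart (1990), with probability at least $1-2e^{-2k\epsilon^2}$,

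$$\sup_p|\hat F(p)-p|\le\epsilon,\quad\text{and hence}\quad\sup_p|\hat U(p)-p|\le\epsilon. \tag{19}$$

Taking $\epsilon=\Delta_g$ with $g=2W_t(P)$ verifies Assumption 1 for $\hat\theta=\hat Q(\tau)$.

Both pilot rules examine the candidates $g=1,2,4,\ldots$. They report the smallest one that is *eligible* and *passes*, as defined below, and abstain if there is none. If a candidate is eligible, so is every smaller one. We show that with probability at least $1-e^{-\Lambda}$, for all eligible $g$,

$$g\text{ passes}\ \Longrightarrow\ g\ge W_t(P),\qquad\quad g\ge v\ \Longrightarrow\ g\text{ passes}. \tag{20}$$

Let $g_*$ be the candidate in $[v,2v)$. If $g_*$ is eligible, (20) forces a report in $[W_t(P),g_*]$. If it is not, all eligible candidates are smaller, and any report again lies in this interval. Assumption 2 thus holds provided that $k\ge A\Lambda\bar\pi_t(v)$ makes $g_*$ eligible. In both cases this is immediate from the definition of eligibility.

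*Pilot rule under (8).* Call $g$ eligible if $k\Delta_g^2\ge\Lambda$. It passes if $\hat Q(\tau+2\Delta_g)-\hat Q(\tau-2\Delta_g)\le t$. Use (19) with $\epsilon=\sqrt{\Lambda/k}$. For eligible $g$, the tested difference is at least $Q(\tau+\Delta_g)-Q(\tau-\Delta_g)$. It is at most $Q(\tau+3\Delta_g)-Q(\tau-3\Delta_g)\le6\Delta_g\sqrt v$. This proves (20).

*Pilot rule under (7).* Call $g$ eligible if $k\Delta_g\ge16\eta^{-2}\{\Lambda+\log(1/\Delta_g)\}$. It passes if

$$\hat Q(p+3\Delta_g)-\hat Q(p-3\Delta_g)\le t\quad\text{for all }p\text{ with }|p-\tau|\le\eta/4.$$

We may assume that some candidate is eligible. Consider the event that (19) holds with $\epsilon=\eta/4$ and that, for every eligible $g$, each grid interval $(\tau+i\Delta_g,\tau+(i+1)\Delta_g)\subset[0,1]$ has $\hat F$-mass in $[\Delta_g/2,2\Delta_g]$. Almost surely no $U_i$ is a grid point. By Chernoff's bounds, the event fails with probability at most

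$$2e^{-k\eta^2/8}+\sum_{g\text{ eligible}}2\Delta_g^{-1}e^{-k\Delta_g/8}\le e^{-\Lambda}.$$

On this event fix an eligible $g$ and write $\Delta=\Delta_g$. The point $p=\hat F(\tau)$ is in the tested range, and $|\hat F(\tau\pm\Delta)-p|\le2\Delta$. Hence $\hat U(p+3\Delta)>\tau+\Delta$ and $\hat U(p-3\Delta)\le\tau-\Delta$. This gives the first implication in (20).

For any tested $p$, the points $\hat U(p\pm3\Delta)$ lie in $[\tau-\eta,\tau+\eta]$. The open interval between them has $\hat F$-mass at most $6\Delta$. It therefore contains at most $12$ grid intervals and has length at most $14\Delta$. By (7) the tested difference is at most $14\Delta\sqrt v$, which is at most $t$ when $g\ge v$. This gives the second implication.

*Assumption 3 under (7).* Put $\tau_0=\min(\tau,1-\tau)/2$ and $\bar z=t/A\le\tau_0/2$. Let $G_{v,s,z}$ be the mixture of the uniform laws on $[-\bar z-\tau_0,-\bar z]$, $[-\bar z,\bar z]$ and $[\bar z,\bar z+\tau_0]$, with weights

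$$\tau-\frac{\bar z+sz}{\sqrt v},\qquad\frac{2\bar z}{\sqrt v},\qquad1-\tau-\frac{\bar z-sz}{\sqrt v}.$$

The outer weights are at least $\tau_0$. So the density is at least $v^{-1/2}$ throughout its interval of support, and (7) holds. The $\tau$-quantile is $sz$. Flipping the sign changes each outer weight by $2z/\sqrt v$, giving $H^2\le2z^2/(\tau_0v)$. Replacing $v$ by $v'\ge v$ changes the weights by at most $4\bar z/\sqrt v$ in total, giving $H^2\le4t/\sqrt v$.

*Assumption 3 under (8).* Put $\delta=\tau_0t/\sqrt v$. Let $X$ be uniform on $[-2,-1]$ with probability $\tau-s\delta$, and uniform on $[1,2]$ otherwise. Let $G_{v,s,z}$ be the law of $zX$. Its $\tau$-quantile is $h_{v,s}\,sz$ with $h_{v,s}\in[1,2]$.

The quantile function of $X$ has slope at most $1/\tau_0$, apart from a jump of size $2$ at distance $\delta$ from $\tau$. Thus $|Q(p)-Q(\tau)|\le3z|p-\tau|/\delta$, and (8) holds if $A\ge3/\tau_0$. Changing $s$ or increasing $v$ changes each weight by at most $2\delta$, and all weights are at least $\tau_0$. Both distances in (3) are therefore at most $2\tau_0t^2/v$. ■

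*Proof of Proposition 4.* Put $W_t(P)=1/\lambda_{\min}(\mathbb E\,\mathbf Z\mathbf Z^T)\ge1$, $\mu=k/W_t(P)$ and $\hat\mu=\lambda_{\min}(\sum_{i\le k}\mathbf Z_i\mathbf Z_i^T)$. The summands are independent and positive semidefinite, with norm at most $p$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\mathbb P(\hat\mu\le\mu/2)\le p\,e^{-\mu/(8p)}$. The scalar Chernoff inequality, applied along an eigenvector for the smallest population eigenvalue, bounds $\hat\mu$ from above. So there is $C_1=C_1(p)$ such that, with probability at least $1-e^{-\Lambda}/2$,

$$\mu/2-C_1\Lambda\le\hat\mu\le2\mu+C_1\Lambda. \tag{21}$$

Let $\hat\theta$ be the first coordinate of the least squares estimate, or zero if $\hat\mu=0$. Given the covariates, its error exceeds $t$ with probability at most $2e^{-t^2\hat\mu/2}$. Together with (21), this gives Assumption 1.

The pilot rule reports $4k/\hat\mu$ if $\hat\mu\ge2C_1\Lambda$, and abstains otherwise. On the event (21), a report implies $\mu/3\le\hat\mu\le4\mu$, so the reported value lies in $[W_t(P),12W_t(P)]$. A report is made whenever $k\ge6C_1\Lambda v$. This gives Assumption 2 with pilot cost $v$.

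Finally, let $Z_1$ be Bernoulli with success probability $1/v$, and let $Z_2,\ldots,Z_p$ be uniform signs. Let $Y=szZ_1+\varepsilon$ with $\varepsilon\sim N(0,1)$, and take $Z_1,\ldots,Z_p,\varepsilon$ independent. Then $\mathbb E\,\mathbf Z\mathbf Z^T=\operatorname{diag}(1/v,1,\ldots,1)$ and $\theta=sz$. Flipping $s$ gives $H^2=2(1-e^{-z^2/2})/v\le t^2/v$. Increasing $v$ changes only the Bernoulli probability and gives $H^2\le2/v$. This verifies Assumption 3. ■
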